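# THE PRICE OF MISSING VIEW LABELS IN CAUSAL REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-view causal representation learning recovers latent variables from pairs of observations that share some of them. Recent work shows that identification does not require view labels, which say what each pair shares, and proposes to infer them during training. We ask whether this can be done efficiently. First, we prove that in general it cannot, even with $n$ independent Gaussian latents, independent masks and a smooth invertible mixing. In our problems, a polynomial-time learner with labels attains a mean correlation coefficient of at least $1-n^{-1/2}$, and polynomially many unlabeled pairs determine the latents. Yet every polynomial-time learner without labels attains at most $5n^{-1/2}$. Such problems exist if and only if one-way functions exist, and for statistical query algorithms the separation is unconditional. Second, we give a polynomial-time spectral algorithm that reconstructs exchangeable labels when the latents are independent and have linear read-outs in known features. Finally, we show that causal dependence can make this task require exponentially many pairs.

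## 1 INTRODUCTION

Self-supervised learning (SSL) trains an encoder $g$ on pairs $(X,X')$ that share part of their latent content. Multi-view causal representation learning (CRL) shows that the shared part can be identified when the learner knows the sharing pattern (von Kügelgen et al., 2021; Yao et al., 2024). Such *view labels* are rarely available. Disc-InfoMax (Anonymous, 2026) replaces them by a mask inferred from the encoder's residuals. As its bandwidth vanishes, it selects the non-collapsed encoder that maximizes

$$\mathbb E\sum_j \mathbb 1\{g_j(X)=g_j(X')\}. \tag{1}$$

Its authors obtain for this objective the identifiability guarantee of the labeled setting.

However, labels also guide the search for the optimum. In the experiments of that paper, the label-free algorithm nearly matches its labeled counterpart with 8 latents, at a mean correlation coefficient (MCC) of 0.963 against 0.973. With 32 latents the scores are 0.366 and 0.828. A better loss or annealing schedule might close such gaps, or the labels might supply something that no efficient procedure can replace.

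Showing that nonlinear CRL is hard would not decide between these possibilities. One needs a problem that is easy with labels, statistically easy without them, and computationally hard without them. This is delicate because independent masks leave exact coincidences between the views, which a learner can use to compare them.

Our contributions are as follows:

- **A Computational Separation:** Removing the labels can reduce the MCC attainable in polynomial time from $1-o(1)$ to $o(1)$, for every objective and architecture (Thm. 1). One-way functions are sufficient and necessary for this (Thm. 2). For statistical query algorithms no assumption is needed (Thm. 3).
- **An Algorithm for Label Recovery:** For independent latents with linear read-outs and exchangeable masks, three eigendecompositions recover the labels. Any labeled method can then be run without them (Thm. 4).
- **The Effect of Causal Dependence:** With a star-shaped causal graph, $O(\log n)$ labeled pairs can do what requires $e^{\Omega(n)}$ unlabeled pairs, even with linear read-outs (Thm. 5).

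## 2 PROBLEM FORMULATION: LABELED AND LABEL-FREE LEARNING

We use the paired partially observed model of Anonymous (2026). Conventions are collected in App. A.

**Paired Observations ($X,X'$)** Let $C\in\mathbb R^n$ be the causal variables, $M,M'\in\{0,1\}^n$ the masks, and $N,N'$ the fill noise. For an unknown mixing function $f$, set

$$Z=M\odot C+(1-M)\odot N,\qquad X=f(Z),$$

and define $Z',X'$ in the same way from $C,M',N'$. The shared mask is $S=M\odot M'$.

**The Reference Model** Our computational lower bounds use the simplest instance. The vectors $C,N,N'$ are independent $\mathcal N(0,I_n)$, and all mask entries are independent Bernoulli$(\sqrt\rho)$ for a fixed $\rho\in(0,1)$. Thus $Z'$ keeps each coordinate of $Z$ with probability $\rho$ and resamples it otherwise. Conditioning on $S\neq0$ would change the law by only $(1-\rho)^n$, so we omit it.

**View Labels** A *label-free* learner receives independent copies of $(X,X')$. A *labeled* learner also receives $S$, with its entries reordered by one fixed, arbitrary, unknown permutation. The permutation ensures that no information is hidden in the names of the latents.

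**Definition 1 *(Mean Correlation Coefficient).*** For an encoder $g$ with at least $n$ outputs,

$$\mathrm{MCC}(g)=\max_{\pi\text{ injective}}\frac1n\sum_{j=1}^n\big|\mathrm{Corr}(g_{\pi(j)}(X),Z_j)\big|.$$

## 3 VIEW LABELS AS A COMPUTATIONAL RESOURCE

Sec. 3.1 states the separation and sketches its proof. Sec. 3.2 examines the assumption behind it.

### 3.1 The Separation

**Core Question** *If the latents can be learned efficiently with labels, and a polynomial sample determines them without labels, can they be learned efficiently without labels?*

Call $\{f_k\}$ a *regular family* if it is indexed by keys of $O(\kappa)$ bits and consists of smooth diffeomorphisms of $\mathbb R^n$, $n=\kappa^{\Theta(1)}$, with three properties. Each $f_k$ preserves $\mathcal N(0,I_n)$. Both $f_k$ and $f_k^{-1}$ are computable in polynomial time given $k$. Their Jacobians at $z$ have norm at most $\mathrm{poly}(n)(1+|z|)$. Every learner knows the family, and the key is uniform and hidden.

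**Theorem 1 *(Computational Separation).*** Assume that one-way functions exist, and fix $\rho\in(0,1)$. There is a regular family for which, in the reference model, each of the following holds except with negligible probability.

(a) A polynomial-time labeled learner attains $\mathrm{MCC}\ge1-n^{-1/2}$.

(b) Given $O(\kappa n^3)$ unlabeled pairs, every maximizer of the empirical version of Eq. (1) over $\{f_k^{-1}\}$ has $\mathrm{MCC}\ge1-O(n^{-1/2})$.

(c) Every polynomial-time label-free learner has $\mathrm{MCC}\le5n^{-1/2}$.

Under the learning with errors (LWE) assumption in App. B.1, the family can be chosen so that the learner in (a) returns $f_k^{-1}$ itself.

The learner in (c) may output any circuit, including an overparameterized one. Part (b) is Disc-InfoMax at vanishing bandwidth: its entropy term is constant over the class, since every candidate has standard Gaussian output.

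*Proof Sketch.* Some latents are visible and control quarter-turns of other latents, two at a time. Each quarter-turn stores a bit. The label says which of the two latents was shared, and the observations show where it appears, so together they reveal the bit. We store pseudorandom bits $r_1,\dots,r_m$ and a check bit

$$r_0=s_i\oplus\langle a,r\rangle,$$

where $s$ is a secret and $a,i$ are visible. The labeled learner reads off $s_i$. The secret also controls a signed permutation of almost all the remaining latents.

Without labels, turning the same plane in both views leaves the law of the pair unchanged. With high probability, two of the stored bits are protected by this symmetry and can absorb the secret terms in the two check bits. We use this to simulate unlabeled pairs from random examples of a pseudorandom function, without knowing its key. The simulation also covers the regions where smoothness forces partial rotations (full proof in App. B.1–B.4).

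### 3.2 The Role of the Hardness Assumption

The assumption of Thm. 1 cannot be weakened, because parts (b) and (c) together imply it.

**Theorem 2 *(Necessity of One-Way Functions).*** Suppose that one-way functions do not exist, and consider any regular family in the reference model. Suppose that some estimator with $n$ outputs attains $\mathrm{MCC}\ge1-\varepsilon$ with probability $1-\delta$ from polynomially many rounded unlabeled pairs. Then, for infinitely many $\kappa$, a polynomial-time label-free learner attains $\mathrm{MCC}\ge1-4\varepsilon$ with probability $1-2\delta-o(1)$.

An unconditional statement is possible for statistical query (SQ) algorithms (Kearns, 1998). These see only expectations of $[-1,1]$-valued functions of a sample, each up to an adversarial error called the tolerance. The model includes gradient descent with bounded per-pair gradients whose means are known approximately.

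**Theorem 3 *(Unconditional Separation).*** For every $\rho\in(0,1)$ there are $c>0$ and a regular family satisfying Thm. 1(b) with the following properties. A labeled SQ learner recovers $f_k^{-1}$ with polynomially many queries of inverse-polynomial tolerance. Any label-free SQ learner with polynomially many outputs, making $2^{c\kappa}$ queries of tolerance $2^{-c\kappa}$, has $\mathrm{MCC}\le5n^{-1/2}$ with probability at least $1-2^{-c\kappa}$.

The proofs are in App. B.5.

## 4 TRACTABLE LABEL RECOVERY AND ITS LIMIT

### 4.1 A Spectral Algorithm for Independent Latents

We now give a condition under which the labels can be inferred. Let $Z_1,\dots,Z_n$ be independent with arbitrary laws. Let $Z'$ equal $Z$ on an independent mask $S$, and an independent copy of $Z$ elsewhere. Assume that

$$\Pr(S_j=1)=p,\qquad \Pr(S_i=S_j=1)=p-\beta\quad(i\ne j),\qquad\beta>0. \tag{2}$$

This covers every exchangeable mask law that sometimes separates two latents, including independent masks and uniform subsets of a fixed size. The mixing function need only be measurable.

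**Definition 2 *(Linear Read-Outs).*** A known feature map $\phi$ into $\mathbb R^D$ has *linear read-outs with bound $B$* if $\mathrm{Cov}\,\phi(X)\succeq I$, $\mathbb E|\phi(X)|^8\le B^8$, and for each $j$ some affine function of $\phi(X)$ equals a function $\psi_j(Z_j)$ with mean zero, variance one and density at most $B$.

The other directions in feature space are unrestricted. The definition implies $n\le D\le B^2$.

**The Algorithm** Fix a small $\eta>0$. All expectations are estimated from unlabeled pairs.

1. Center and whiten $\phi$. Let $Y$ and $Y'$ be the projections of $\phi(X)$ and $\phi(X')$ onto the eigenvectors of $\mathbb E[\phi(X)\phi(X')^\top]$ with eigenvalue at least $p-\eta$.
2. For symmetric $U$, define
$$\Psi(U)=U+\frac{\mathbb E\big[(Y^\top UY)(Y'Y'^\top-pYY^\top)\big]-(1-p)\,\mathrm{tr}(U)I}{2\beta}. \tag{3}$$
Draw a standard Gaussian $v$ in the span of the eigenvectors of $\Psi(I)$ with eigenvalue at least $1-\eta^{1/12}$.
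3. Let $v_1,\dots,v_n$ be the top eigenvectors of $\Psi(vv^\top)$. Output
$$\hat g_j=\langle v_j,Y\rangle,\qquad \hat S_j=\mathbb 1\{|\hat g_j(X)-\hat g_j(X')|\le\eta^{1/48}\}.$$

**Theorem 4 *(Polynomial-Time Label Recovery).*** Assume Eq. (2) and Def. 2, with $n,p,\beta,B$ known. For every $\varepsilon\in(0,1)$ and a suitable $\eta$, the algorithm uses $\mathrm{poly}(B,1/\beta,1/\varepsilon)$ pairs and operations. With probability at least $1-\varepsilon$, after one reordering of its outputs, each $\hat g_j$ is within $\varepsilon$ in $L^2$ of a function of $Z_j$ alone, and $\Pr(\hat S\ne S)\le\varepsilon$ on a fresh pair.

Consequently, any labeled learner that uses $T$ pairs can be run without labels, at an added failure probability of $(T+1)\varepsilon$.

*Proof Sketch.* Step 1 keeps features that are nearly sums of functions of single latents. For exact sums, Eq. (3) cancels all fourth cumulants and equals $\sum_j\Sigma_jU\Sigma_j$, where $\Sigma_j$ is the covariance contributed by latent $j$. Step 2 selects a sum whose summands are themselves nearly features. Step 3 separates them. No gap is assumed at either eigenvalue threshold (full proof in App. C.1).

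### 4.2 Causal Dependence

Independence cannot simply be dropped from Thm. 4, even with unlimited computation.

**Theorem 5 *(Statistical Separation).*** Take the masks and fill noise of the reference model. There are a structural causal model with a star graph and positive density, and two smooth diffeomorphisms $f_0,f_1$, with linear read-outs in the same $n+2$ features and $B=\mathrm{poly}(n)$. Distinguishing $f_0$ from $f_1$ with probability $0.9$ takes $O(\log n)$ labeled pairs, but requires $e^{\Omega(n)}$ unlabeled pairs.

*Proof Sketch.* Many children copy the sign of a root, so that sign almost always survives masking in both views. Under $f_1$ it decides whether two other latents are exchanged. An exchange made in both views is visible only through the labels (full proof in App. C.2).

## 5 RELATED WORK

### 5.1 Causal Representation Learning

Known sharing patterns are used by von Kügelgen et al. (2021), Yao et al. (2024) and, together with dynamics, Gao & Sick (2026). Identifiability from pairs with unknown changes is studied by Locatello et al. (2020), Ahuja et al. (2022), Brehmer et al. (2022) and Anonymous (2026). Lee et al. (2026) give finite-sample recovery of unknown intervention targets under linear mixing, with samples grouped by environment. To our knowledge, the labeled and label-free multi-view problems have not previously been separated computationally.

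The first step of our algorithm uses the spectral principle behind slow feature analysis (Sprekeler et al., 2014) and the linear identifiability of LeJEPA (Klindt et al., 2026). Its later steps adapt the fourth-order operators of independent component analysis (Cardoso & Souloumiac, 1993). Here the cumulants are canceled and the signal comes from the random mask, so Gaussian latents are allowed.

### 5.2 Computational Separations in Learning

Karchmer (2024) separates multimodal from unimodal supervised learning under a low-noise parity assumption, and shows that separations in that model imply key agreement. There the target is drawn independently of the modalities, whereas our target and observations depend on one key. Golowich et al. (2024) separate reinforcement learning from regression. Zhou et al. (2026) give a conditional computational–statistical gap for invariant subspace recovery.

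Our construction borrows three devices. Hiding a key where only a stronger learner can read it appears in Feldman (2009). Adding a secret to an output by shifting the input is the circular-security technique of Applebaum et al. (2009). Embedding Boolean problems in Gaussian space by suppressing them near orthant boundaries follows Daniely & Vardi (2021) and Chen et al. (2022). The new step is to use the symmetry of unlabeled pairs to hide the key (Lem. 3).

## 6 CONCLUSION

Equal identifiability guarantees with and without view labels do not imply equal learnability. If one-way functions exist, no efficient method removes the labels in general, even for Gaussian latents and independent masks. A guarantee for a label-free algorithm must therefore use further structure. Independent latents with linear read-outs and exchangeable masks are one sufficient case.

**Limitations** The hard mixing functions are designed, and we do not claim that they explain failures on any particular benchmark. Our lower bounds use independent masks rather than a small fixed pool of patterns. Thm. 4 requires exact sharing and equal sharing rates, and its polynomial is large. Efficient label recovery under weak causal dependence is not resolved here.

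## A NOTATION AND CONVENTIONS

A prime marks the second view, and $\Delta h$ is the difference of $h$ between views. $\mathrm{Rot}(\theta)$ is the planar rotation by $\theta$, and $J=\mathrm{Rot}(\pi/2)$. Inner products of bit strings are taken modulo 2. Correlation with a constant is zero. Constants may depend on $\rho$, and $\kappa$ is sufficiently large. *Negligible* means $\kappa^{-\omega(1)}$.

A polynomial-time learner receives observations rounded toward zero at any polynomial precision of at least $n$ bits, and returns a Boolean circuit. We describe reductions over the reals. They use Gaussian sampling, threshold tests on Gaussian coordinates, and efficiently computable smooth functions. Running them with polynomially many extra bits changes their rounded outputs with negligible probability, since each output coordinate has bounded density. Accidental equalities between independent rounded Gaussians are also negligible. Statistical queries may use exact reals.

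## B PROOFS FOR THE COMPUTATIONAL SEPARATION

We construct the family in App. B.1, prove the upper bounds in App. B.2, and simulate unlabeled pairs in App. B.3. The theorems follow in App. B.4 and B.5.

### B.1 The Construction

**Definition 3 *(Key Scheme).*** A key $k$ contains a string $s\in\{0,1\}^\kappa$. A *key scheme* consists of polynomial-time functions $F_k,H_s:\{0,1\}^d\to\{0,1\}$, with $\kappa\le d\le\mathrm{poly}(\kappa)$, such that

$$F_k(w\oplus e_i)=F_k(w)\oplus s_i\qquad(1\le i\le\kappa). \tag{4}$$

An *example* of a function is a uniform input together with its value. The scheme is *secure* if, for uniform $k$, polynomially many examples of $F_k$ and $H_s$ are jointly computationally indistinguishable from examples with independent uniform values.

We use three schemes.

- **One-way functions.** These yield a pseudorandom function $\Phi$ with $\kappa$-bit keys and inputs (Håstad et al., 1999; Goldreich et al., 1986). For $k=(s,t)$, put $F_k(b,x)=\Phi_t(x)\oplus\langle b,s\rangle$ and $H_s(b,x)=\Phi_s(x)$. Replacing the values of $\Phi_t$ by random bits makes the $F$-examples uniform and independent of $s$. Replacing those of $\Phi_s$ then proves security.
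- **LWE.** Let $q=2^{\lceil\log^2\kappa\rceil}$ and $k=s$. Assume that, for uniform $x\in\mathbb Z_q^\kappa$ and some polynomially bounded noise, the samples $(x,\,x\cdot s+\text{noise}\bmod q)$ are pseudorandom. This is binary-secret LWE (see Brakerski et al., 2013). Let $w$ encode $x$ with the top bits first, and let $F_k=H_s$ be the top bit of $x\cdot s\bmod q$. Adding $q/2$ to $x_i$ gives Eq. (4). The noise changes the top bit with negligible probability, which gives security, as in Banerjee et al. (2012).
- **Parity.** Take $k=s$ and $F_k(w)=H_s(w)=\langle s,w\rangle$. This scheme is insecure and is used only for Thm. 3.

**Content** Write $z=(u,c)$, and call $u$ the content and $c$ the style. Put $m=\lfloor\kappa/8\rfloor$. The content has $m+R$ blocks, each made of $d$ groups of $\kappa$ coordinates. Block $h$ spells a word $w_h\in\{0,1\}^d$, whose bits are the parities of the numbers of negative coordinates in its groups. The signs of $m$ further coordinates give a selector $a\in\{0,1\}^m$. The signs of $\lceil\log_2\kappa\rceil$ more, read as an integer modulo $\kappa$, give an index $i\in\{1,\dots,\kappa\}$. Define

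$$r_h=F_k(w_h)\ \ (1\le h\le m),\qquad r_h=H_s(w_h)\ \ (h>m),\qquad r_0=s_i\oplus\bigoplus_{h=1}^m a_hr_h.$$

**Style** The style consists of *registers* $0,\dots,m$, each made of $\kappa$ coordinate planes, and a *payload* of $2^R$ coordinates. Let $n_0$ count all coordinates outside the payload, including the content. Choose the least $R$ with $2^R\ge n_0^2$. Then $R=O(\log\kappa)$, $n=n_0+2^R=\mathrm{poly}(\kappa)$, $n_0\le\sqrt n$, and $2^R\ge n/2$.

**Gates** Put $\alpha=n^{-2}$. Let $\chi$ be an efficiently computable, smooth, even function with $|\chi'|=O(1/\alpha)$. It equals 0 for $|t|\le\alpha$, equals 1 for $|t|\ge2\alpha$, and lies strictly between 0 and 1 elsewhere. For $1\le h\le m$, let $\lambda_h$ be the product of $\chi$ over block $h$. Let $\lambda_0$ be its product over all content coordinates. Then

$$\Pr(\lambda_0<1)\le2/n,\qquad\Pr(|\mathcal N(0,1)|\le\alpha)\ge\alpha/2. \tag{5}$$

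**Mixing** The orthogonal matrix $G_k(u)$ acts on every plane of register $h$ by $\mathrm{Rot}(\pi\lambda_hr_h/2)$. It acts on the payload by $\bigotimes_{h>m}\mathrm{Rot}(\pi\lambda_0r_h/2)$. Set

$$f_k(u,c)=(u,G_k(u)c).$$

Each bit changes only inside a region where its gate vanishes identically. Hence $G_k$ is smooth, with polynomially bounded derivative. The inverse of $f_k$ uses $G_k(u)^\top$, and both maps preserve the Gaussian measure. The family is therefore regular.

### B.2 The Upper Bounds

**Lemma 1 *(Labels Reveal the Secret).*** For every key scheme and key, a labeled learner finds $s$ in polynomial time, except with negligible probability. It can also do so with polynomially many statistical queries of inverse-polynomial tolerance.

*Proof.* **1. Matching Names:** Fix a coordinate $j$ of register $h$. Let $E$ be the visible event that a chosen content coordinate entering $\lambda_h$ lies in $[-\alpha,\alpha]$ in both views. Then $\Pr(E)\ge\rho\alpha/2$. On $E$ the register is unrotated, so $\mathbb 1\{X_j=X'_j\}=S_j$ almost surely.

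For each label position, consider the event that $E$ occurs and that entry differs from $\mathbb 1\{X_j=X'_j\}$. Its probability is zero for the position holding $S_j$. For any other position it is at least $\min(\rho,1-\rho)\Pr(E)$, since $S_j$ is independent of that entry and $E$ jointly. This locates the labels of all register coordinates.

**2. Reading Bits:** Let $E^*$ be the event that $\lambda_0=\lambda_0'=1$ and every register has a plane with exactly one shared coordinate. The learner can now recognize it, and

$$\Pr(E^*)\ge1-4/n-(m+1)(1-2\rho(1-\rho))^\kappa\ge1/2.$$

In such a plane, exactly one entry of $X$ has an absolute value that also occurs in that plane of $X'$. It is in the shared latent's own position if $r_h=0$, and in the other position if $r_h=1$. The learner thus reads $r_0,\dots,r_m$ and obtains $s_i$. The event $E^*$ is independent of the signs of $u$, so each bit of $s$ is read with probability at least $1/(4\kappa)$.

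Both steps only decide whether an observable event has probability zero or at least $1/\mathrm{poly}(n)$. Sampling and statistical queries each suffice for this. ∎

**Lemma 2 *(Unlabeled Pairs Determine the Encoder).*** With $O(\kappa n^3)$ pairs, except with probability $2^{-\kappa}$, every empirical maximizer of Eq. (1) over the family equals $f_k^{-1}$ outside a set of probability $3/n$.

*Proof.* **1. A Pointwise Bound:** Call each register, and the payload, a *unit*. A candidate key $\hat k$ produces style $Qc$, where $Q=G_{\hat k}(u)^\top G_k(u)$. Condition on $u,u',S$, and suppose that a unit has $t$ unshared coordinates. Their fresh values enter the residual $Qc-Q'c'$ through $t$ orthonormal columns. The residual is therefore Gaussian with covariance of rank at least $t$, and at least $t$ of its entries are nonzero almost surely.

So no unit has more coincidences than shared latents. All candidates agree on the content, and the true key attains equality in every unit. Every maximizer must therefore attain equality in every unit of every sampled pair.

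**2. Rejecting a Wrong Key:** Suppose that $\Pr(\lambda_0=1,\,Q\ne I)\ge1/n$. On this event, use $u$ to choose a unit on which $Q\ne I$. There $Q$ is a signed permutation with zero diagonal, since it is either a direct sum of copies of $J^{\pm1}$ or a tensor product with such a factor.

Require that one chosen coordinate of this unit's gate is resampled into $[-\alpha,\alpha]$, that all other resampled content coordinates have absolute value at least $2\alpha$, and that the first latent of the unit is shared. Given $u$, this has probability at least $\rho(1-\rho)\alpha/4$. On this event $Q'=I$ on the unit, so the unit has a shared latent and no coincidence.

Each pair thus rejects $\hat k$ with probability $\Omega(n^{-3})$. A union bound over the $2^{O(\kappa)}$ keys, together with Eq. (5), proves the claim. ∎

The rejecting pairs have all gates in $\{0,1\}$. On such pairs every candidate acts by signed permutations, so restricting the count to them gives the same guarantee for rounded data.

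### B.3 Simulation of Unlabeled Pairs

**Lemma 3 *(Simulation).*** There is a polynomial-time procedure, independent of $k$, that takes $2m$ examples of $F_k$ and $2R$ examples of $H_s$. For every $k$, its output is within total variation $\delta_0=e^{-\Omega(\kappa)}$ of an unlabeled pair from $f_k$.

*Proof.* Whenever the procedure aborts, it returns an arbitrary pair.

**1. Planting the Examples:** Draw a content pair and its mask from the reference model. Abort if some group is entirely shared, which has probability at most $(m+R)d\rho^\kappa$. In each group, reset the sign of the first unshared coordinate in each view so that the blocks spell the example inputs. These inputs are independent and uniform, so this preserves the conditional law of the content pair.

Call the result $(\tilde u,\tilde u')$. The examples supply its bits $\tilde r_h,\tilde r'_h$ for all $h\ge1$. At the cost of the abort probability, we analyze the remaining steps under the unconditioned content law.

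**2. Finding Two Protected Registers:** Call $h\in\{1,\dots,m\}$ *protected* if $\lambda_h=\lambda'_h=1$ and $\tilde r_h=\tilde r'_h$. The views are i.i.d. given $C$, so these two bits agree with probability at least $1/2$. By Eq. (5), $h$ is protected with probability at least $1/4$.

Let $h_1$ be the first protected index with $(a_h,a'_h)=(1,0)$, and $h_2$ the first with $(a_h,a'_h)=(0,1)$. Each selector pattern has probability $(1-\rho)/4$, independently of the block, and different indices are independent. Abort if either index is missing. This has probability at most $2e^{-(1-\rho)m/16}$.

**3. Shifting the Inputs:** Negate, in both views, the first coordinate of group $i$ in block $h_1$. Do the same for group $i'$ in block $h_2$. Call the result $(u,u')$.

This leaves all gates, selectors and indices unchanged. By Eq. (4), the true bits of $(u,u')$ satisfy

$$(r_{h_1},r'_{h_1})=(\tilde r_{h_1}\oplus s_i,\ \tilde r'_{h_1}\oplus s_i),\qquad(r_{h_2},r'_{h_2})=(\tilde r_{h_2}\oplus s_{i'},\ \tilde r'_{h_2}\oplus s_{i'}), \tag{6}$$

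and the other bits with $h\ge1$ are unchanged. Thus the protected set is unchanged, and so is $(h_1,h_2,i,i')$. On each level set of this tuple, the operation is a fixed simultaneous sign change that maps the set onto itself. Such sign changes preserve the content law. Hence the operation is a measure-preserving involution.

**4. Generating the Style:** Draw $(c,c')$ from the reference model. Rotate it using the gates of $(u,u')$, the known bits $\tilde r_h,\tilde r'_h$ for $h\ge1$, and the check bits $\bigoplus_ha_h\tilde r_h$ and $\bigoplus_ha'_h\tilde r'_h$.

These check bits are correct. Since $a_{h_1}=1$ and $a_{h_2}=0$, Eq. (6) gives

$$r_0=s_i\oplus\Big(\bigoplus_ha_h\tilde r_h\Big)\oplus s_i=\bigoplus_ha_h\tilde r_h.$$

The second view is symmetric, with $s_{i'}$ canceled by register $h_2$.

Only registers $h_1,h_2$ may have been rotated incorrectly. In each, the true pair applies one common matrix, $I$ or $J$, to both views, and so does the simulated pair. On a plane, $(Jc,Jc')$ has the same law as $(c,c')$, because the two coordinate pairs are i.i.d. and invariant under a simultaneous sign change. Different planes are independent. The conditional law of the observed style given $(u,u')$ is therefore exactly correct. ∎

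### B.4 Proof of Theorem 1

Use a secure scheme. By Lem. 1, the labeled learner finds $s$ and can evaluate $H_s$. It recovers the content and payload, which proves (a). For LWE, $k=s$, so it recovers $f_k^{-1}$.

In Lem. 2, each output and its latent are standard Gaussians that agree with probability at least $1-3/n$. By Cauchy–Schwarz their mean squared difference is $O(n^{-1/2})$, which proves (b).

For (c), since $n_0/n\le n^{-1/2}$, it suffices to show that no output has absolute correlation at least $4n^{-1/2}$ with a payload latent.

**1. A Test Sample:** Given $R$ fresh examples offered as examples of $H_s$, draw $X=(u,y)\sim\mathcal N(0,I_n)$ with its last $R$ blocks spelling their inputs. Undo the payload rotation using their values, and call the result $\hat c$. For genuine examples, $(X,\hat c)$ has the law of an observation and its payload latents.

For uniform values, each $\hat c_j$ is still standard Gaussian. Averaging over the values replaces each tensor factor by $(I+\mathrm{Rot}(\pi\lambda_0/2))/2$, which is $\cos(\pi\lambda_0/4)$ times a rotation. Hence

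$$\mathrm{Var}\,\mathbb E[\hat c_j\mid X]=\mathbb E\cos^{2R}(\pi\lambda_0/4)\le2^{-R}+2/n\le4/n. \tag{7}$$

In this case every function of $X$ has absolute correlation at most $2n^{-1/2}$ with $\hat c_j$.

**2. Making Correlations Estimable:** Clip each output of the encoder to the range of its values on $n^6$ fresh Gaussian inputs. Fix an output $g$ with standard deviation $\tau$. With probability $1-o(1)$, the range contains a median of $g$, clipping changes $g$ on mass at most $n^{-4}$, and each endpoint carries mass at least $n^{-7}$ afterwards.

The change is bounded pointwise by the distance from $g$ to that median, which has $L^2$ norm at most $\sqrt2\tau$. By Hölder's inequality, the covariance with a standard Gaussian changes by $O(\tau/n)$. The variance does not increase. A correlation of $4n^{-1/2}$ thus remains at least $(4-o(1))n^{-1/2}$. After rescaling the range to $[-1,1]$, the variance is at least $4n^{-14}$.

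**3. The Distinguisher:** Run the learner on pairs produced by Lem. 3. Clip and rescale its outputs, discarding constant ones. Using test samples, estimate their variances and their covariances with all $\hat c_j$ to accuracy $n^{-20}$, with negligible failure probability. Accept if some output has estimated variance at least $n^{-14}$ and estimated absolute correlation above $3n^{-1/2}$ with some $\hat c_j$.

For uniform values, Eq. (7) makes acceptance negligible. For genuine examples, the training sample is within $\mathrm{poly}(n)\delta_0$ of a genuine one. The acceptance probability is then at least $1-o(1)$ times the learner's success probability, minus a negligible term. Security forces that success probability to be negligible. ∎

### B.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We use the following result of Impagliazzo & Luby (1989). If one-way functions do not exist, then for every polynomial-time samplable pair $(k,\mathcal D)$ there is a polynomial-time randomized map $\mathcal D\mapsto\tilde k$ such that $(\tilde k,\mathcal D)$ is within total variation $1/\kappa$ of $(k,\mathcal D)$ for infinitely many $\kappa$.

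Apply it to the key and the rounded sample, and output $f_{\tilde k}^{-1}$. With probability $1-2\delta-o(1)$, the assumed estimator has MCC at least $1-\varepsilon$ against both $f_k^{-1}$ and $f_{\tilde k}^{-1}$. Both scores are computed under $X\sim\mathcal N(0,I_n)$. For standardized encoders with $n$ outputs, $\sqrt{2n(1-\mathrm{MCC})}$ is their $L^2$ distance modulo signed permutations. The triangle inequality gives the result. ∎

*Proof of Theorem 3.* Use the parity scheme. Lems. 1 and 2 give the upper bounds. The lower bound adapts the standard Fourier argument for parities (Kearns, 1998; see Blum et al., 2003, for queries on several examples).

**1. A Counting Bound:** Let $q(w,b)$ be a function of $\ell$ examples, with mean square at most 1 under uniform inputs and values. Let $D_s$ be its mean under key $s$ minus its uniform mean. Expand

$$q(w,b)=\sum_{T\subseteq\{1,\dots,\ell\}}q_T(w)(-1)^{\sum_{t\in T}b_t}.$$

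Then $D_s=\sum_{T\ne\emptyset}\hat q_T(s^T)$, where the frequency $s^T$ equals $s$ on the inputs in $T$ and zero elsewhere. For fixed nonempty $T$ these frequencies are distinct. Cauchy–Schwarz and Parseval give

$$\sum_sD_s^2\le2^\ell. \tag{8}$$

**2. Answering Queries:** Compose a query with the simulator of Lem. 3 and average over the simulator's randomness. This gives such a function, with $\ell=2(m+R)\le\kappa/2$. For tolerance $\tau\ge4\delta_0$, its uniform mean is a valid answer for all but $4\cdot2^{\kappa/2}/\tau^2$ keys. Let the oracle give that answer whenever it is valid. Fix the learner's coins. After $Q$ queries, all but a fraction $4Q\,2^{-\kappa/2}/\tau^2$ of the keys lead to the same encoder.

**3. Bounding Its Correlations:** For a standardized output $g$ of this encoder, apply Eq. (8) to $\mathbb E[g(X)\hat c_j\mid w,b]$, using the test sample of App. B.4. Its mean square is at most 1 by Cauchy–Schwarz. Its uniform mean has absolute value at most $2n^{-1/2}$ by Eq. (7). The true absolute correlation therefore exceeds $3n^{-1/2}$ for at most $n2^R\le n^2$ keys. Take a union bound over outputs and payload latents, and choose $c$ small enough. ∎

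## C PROOFS FOR LABEL RECOVERY

### C.1 Proof of Theorem 4

Write $O^*(\cdot)$ for a bound that hides a polynomial in $B,1/\beta,1/\varepsilon$ and is independent of $\eta$. We take $\eta$ to be a sufficiently small inverse polynomial.

By the eighth-moment bound and Chebyshev's inequality, polynomially many pairs estimate all moments of degree at most four to any inverse-polynomial accuracy, with probability $1-\varepsilon/4$. Centering and whitening are stable because $\mathrm{Cov}\,\phi\succeq I$. We may therefore treat $\phi$ as centered and white, with moment operators known to accuracy $\eta^2$ and an additional $L^2$ error of $\eta^2$ in the outputs. Estimated matrices are symmetrized. We condition on these estimates.

**1. Reduction to Additive Features:** Let $\mathcal A$ be the space of centered functions $\sum_jh_j(Z_j)$. A centered function $g$ of independent variables has an orthogonal Efron–Stein decomposition $\sum_{T\ne\emptyset}g_T$, for which

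$$\mathbb E[g(Z)g(Z')]=\sum_T\Pr(S_j=1\text{ for all }j\in T)\,\|g_T\|_2^2.$$

If $\|g\|_2=1$, Eq. (2) bounds this by $p-\beta\,\mathrm{dist}(g,\mathcal A)^2$, and every $\psi_j$ attains $p$. The coefficient vector of $\psi_j$ is thus an eigenvector of the true cross-covariance with eigenvalue $p$. Its component outside the selected eigenspace is at most $\eta^2/\eta=\eta$. Conversely, every unit function in the span of $Y$ is within $\sqrt{2\eta/\beta}$ of $\mathcal A$.

The $\psi_j$ are orthonormal. Choose an orthonormal basis of the span of $Y$ whose first $n$ elements are $O^*(\eta)$-close to them. Replace these elements by the $\psi_j$, project the others onto $\mathcal A$, apply Gram–Schmidt, and undo the change of basis. We obtain a white vector

$$Y^\circ=\sum_jA_j(Z_j),\qquad\mathbb EA_j=0,\qquad\|Y-Y^\circ\|_2=O^*(\eta^{1/2}),$$

with $\psi_j=\langle w_j,Y^\circ\rangle$ for orthonormal vectors $w_j$.

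The projection onto $\mathcal A$ is $\sum_j\mathbb E[\,\cdot\mid Z_j]$, which has norm at most $n$ on centered $L^8$ functions. Hence $\|Y^\circ\|_8=O^*(1)$. The inequality $\|h\|_4\le\|h\|_2^{1/3}\|h\|_8^{2/3}$ gives $\|Y-Y^\circ\|_4=O^*(\eta^{1/6})$. The estimated operator $\hat\Psi$ is therefore within $O^*(\eta^{1/6})$ of the exact operator $\Psi^\circ$ built from $Y^\circ$.

**2. The Fourth-Moment Identity:** Put $\Sigma_j=\mathrm{Cov}\,A_j$ and $\Sigma_S=\sum_jS_j\Sigma_j$, so that $\sum_j\Sigma_j=I$. Let $K_j(U)$ be the fourth cumulant of $A_j$ contracted with $U$. Cumulants add over independent summands, and an unshared latent contributes no joint cumulant between the views. Thus

$$\mathbb E\big[(Y^{\circ\top}UY^\circ)\,Y^{\circ\prime}Y^{\circ\prime\top}\mid S\big]=\mathrm{tr}(U)I+2\Sigma_SU\Sigma_S+\sum_jS_jK_j(U).$$

By Eq. (2), $\mathbb E[\Sigma_SU\Sigma_S]=(p-\beta)U+\beta\sum_j\Sigma_jU\Sigma_j$. The single-view moment is the case $S=(1,\dots,1)$. Substituting into Eq. (3) cancels the cumulants and gives

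$$\Psi^\circ(U)=\sum_j\Sigma_jU\Sigma_j. \tag{9}$$

Since $\langle w_j,A_l\rangle=0$ for $l\ne j$, we have $\Sigma_lw_j=\mathbb 1\{l=j\}w_j$. In particular, $\Psi^\circ(I)w_j=w_j$.

**3. Splitting the Random Feature:** Write $v=\hat P\zeta$, where $\hat P$ is the projector selected in Step 2 of the algorithm and $\zeta$ is standard Gaussian. The eigenvector argument of part 1 gives $|(I-\hat P)w_j|=O^*(\eta^{1/6}/\eta^{1/12})$. Let $P$ project onto the span of the $w_j$, and set

$$v^\circ=P\zeta+(I-P)\hat P(I-P)\zeta=\sum_j\xi_jw_j+v^\perp.$$

The $\xi_j$ are independent standard Gaussians, independent of $v^\perp$. Put $\gamma=\eta^{1/24}$. With probability $1-\varepsilon/4$ we have $|\zeta|=O^*(1)$. Then $|v-v^\circ|=O^*(\gamma^2)$, and the eigenvalue threshold gives $v^{\circ\top}(I-\Psi^\circ(I))v^\circ=O^*(\gamma^2)$.

Let $x_j=\Sigma_jv^\circ$ and $h_j=\langle v^\circ,A_j\rangle$, a function of $Z_j$ alone. Since $\mathbb E[Y^\circ A_j^\top]=\Sigma_j$,

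$$\sum_j\big\|\langle x_j,Y^\circ\rangle-h_j\big\|_2^2=\sum_jv^{\circ\top}(\Sigma_j-\Sigma_j^2)v^\circ=O^*(\gamma^2). \tag{10}$$

The $h_j$ are orthogonal, so $|\langle x_j,x_l\rangle|=O^*(\gamma)$ for $j\ne l$.

Moreover, $|x_j|^2=\xi_j^2+|\Sigma_jv^\perp|^2$. A squared standard Gaussian lies in any interval of length $t$ with probability at most $\sqrt t$. With probability $1-\varepsilon/4$, the numbers $0,|x_1|^2,\dots,|x_n|^2$ are therefore pairwise separated by $(\varepsilon/8n^2)^2$. Call $\zeta$ *good* if this event and the norm bound both hold.

For good $\zeta$, the vectors $x_j/|x_j|$ are $O^*(\gamma)$-close to an orthonormal system. By Eq. (9), $\hat\Psi(vv^\top)$ is within $O^*(\gamma)$ of $\sum_jx_jx_j^\top$. By the Davis–Kahan theorem, a simple unit eigenvector moves by at most a constant times the perturbation divided by its eigenvalue gap. After reordering and changing signs, $|v_j-x_j/|x_j||=O^*(\gamma)$. Eq. (10) now yields

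$$\big\|\hat g_j-h_j/|x_j|\big\|_2=O^*(\gamma). \tag{11}$$

**4. Recovering the Label:** The threshold is $\sigma=\eta^{1/48}=\sqrt\gamma$. For good $\zeta$, Eq. (11) and Chebyshev's inequality give $\big|\Delta\hat g_j-\Delta h_j/|x_j|\big|\le\sigma$ for all $j$, except on a set of pairs of probability $O^*(\gamma)$.

Outside that set, $S_j=1$ implies $\Delta h_j=0$ and hence $\hat S_j=1$. An error with $S_j=0$ requires $|\Delta h_j|\le\Lambda\sigma$ for a deterministic $\Lambda=O^*(1)$. Now

$$\Delta h_j=\xi_j\Delta\psi_j+\langle v^\perp,\Delta A_j\rangle.$$

Given $S_j=0$, the density bound gives $\Pr(|\Delta\psi_j|\le\sqrt\sigma)\le2B\sqrt\sigma$. Otherwise, the probability over $\xi_j$ that $|\Delta h_j|\le\Lambda\sigma$ is at most $\Lambda\sqrt\sigma$.

The joint probability that $\zeta$ is good and $\hat S\ne S$ is thus $O^*(\sqrt\sigma)$. Choose $\eta$ so that this is at most $\varepsilon^2/4$ and the error in Eq. (11) is at most $\varepsilon$. Markov's inequality over $\zeta$ completes the proof. ∎

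### C.2 Proof of Theorem 5

**1. The Models:** Let $C_1,C_{n-1},C_n$ be independent standard Gaussians. For $2\le j\le n-2$, let $C_j$ be $\mathrm{sign}(C_1)$ plus independent standard Gaussian noise. Write $z=(u,c)$ with $c\in\mathbb R^2$, and let $\bar u$ be the average of coordinates $2,\dots,n-2$. Choose a smooth $b:\mathbb R\to[0,1]$ that equals 0 below $-\sqrt\rho/2$ and 1 above $\sqrt\rho/2$. Put

$$G(u)=\mathrm{Rot}(\pi b(\bar u)/2),\qquad f_0(u,c)=(u,c),\qquad f_1(u,c)=(u,G(u)c).$$

Given $C_1$, the masked children in each view are i.i.d. and sub-Gaussian with mean $\sqrt\rho\,\mathrm{sign}(C_1)$. Except with probability $e^{-\Omega(n)}$, therefore,

$$b(\bar u)=b(\bar u')=\mathbb 1\{C_1>0\}. \tag{12}$$

**2. Read-Outs:** Take $\phi(u,y)=(u,y,G(u)^\top y)$, which contains both inverses. Given $C_1$, the coordinates of $u$ are independent with variance at least $1-\sqrt\rho$. In both models, $y$ is standard Gaussian and independent of $u$. The last four features are uncorrelated with $u$, and their covariance has least eigenvalue $1-\|\mathbb EG\|=1-2^{-1/2}+o(1)$. The latents have bounded densities and bounded eighth moments. A constant multiple of $\phi$ thus satisfies Def. 2 with $B=\mathrm{poly}(n)$.

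**3. Without Labels:** On the event (12), $f_1$ applies the same matrix, $I$ or $J$, to both views. As in Lem. 3, this preserves the law of $(c,c')$. The two pair laws are within total variation $e^{-\Omega(n)}$, so a successful test needs $e^{\Omega(n)}$ pairs.

**4. With Labels:** Declare $f_0$ if some label position equals $\mathbb 1\{X_n=X'_n\}$ on every sampled pair. Under $f_0$ this holds almost surely. Under $f_1$ and the event (12), that indicator is $S_n$ when $C_1<0$ and $S_{n-1}$ when $C_1>0$. Every fixed position therefore disagrees with it with probability at least $\rho(1-\rho)-o(1)$. By a union bound, $O(\log n)$ pairs reject all $n$ positions with probability $0.9$. ∎
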